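\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\bm{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Where the Middle Turns Wild:\\A Sharp Geometric Threshold for Posterior Concentration in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical optimal denoiser of a diffusion model copies a training point once the posterior weight of that point is large. Dodson, Gao, Wang, Wang and Wan bracket the noise level at which this happens between two bounds whose ratio can be arbitrarily large. We locate the transition for an arbitrary finite dataset. Invert the dataset about a training point, and let $\omega$ be the Gaussian width of the resulting set. For all but a small fraction of the training points, the transition occurs at noise level $1/(2\omega)$, with a non-asymptotic error bound that has no explicit dependence on the dimension or the number of points and is optimal up to an additive constant. For every training point, we determine the leading term within a factor $3/2$. The same threshold governs the deterministic sampler, because a trajectory on which one point has weight above $1/2$ must converge to that point. We also locate the transition of Gaussian shell coverage, which gives the endpoints of the danger zone for memorization and a criterion for when this zone is wide.
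\end{abstract}

\section{Introduction}
Diffusion models can reproduce their training images \cite{carlini}, and the exact minimizer of their training loss produces nothing else. This minimizer averages the training points with posterior weights. At large noise the weights are spread out, and at small noise one of them dominates.

Dodson et al.\ \cite{dodson} present experiments in which trained models acquire their memorization in a \emph{danger zone} of noise levels. In this zone one posterior weight already dominates, while Gaussian shells around the training points still cover noisy test points. Their main result \cite[Theorem 4.2]{dodson} gives one noise level below which the weight of a training point is large and another above which it is not. These levels differ by a factor of about $5.8$ for a large regular simplex, and by an unbounded factor for hypercubes. The precise noise ranges are left open there. A later bound of Verma et al.\ \cite{verma} improves the small noise side. Both results use only the distances from the point to the other points, and we will see that these distances cannot determine the transition to better than a factor $2$.

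\paragraph{Our work.}
We ask: \emph{Which geometric quantity of a given dataset sets the noise level at which the posterior concentrates?}

Our answer is the Gaussian width $\omega_i$ of the dataset after inversion about the training point $x_i$. Let $r_i$ be the distance from $x_i$ to its nearest neighbor. Theorem~\ref{thm:main} shows that the weight of $x_i$ becomes large within a window of length $O(1/r_i)$ in the variable $1/\sigma$, and that for most $i$ this window sits at $2\omega_i$. The ratio of our two bounds therefore tends to $1$ as $r_i\omega_i$ grows. The dataset need not be random, symmetric or well separated. Exceptional points are unavoidable, and for them we obtain a factor $3/2$.

We then give two applications. Theorem~\ref{thm:coverage} and Corollary~\ref{cor:zone} show that the danger zone of a typical point is wide when $r_i\omega_i\ll d^{1/4}$ and degenerates when $r_i\omega_i\gg d^{1/4}$. Theorem~\ref{thm:ode} shows that the threshold is also the noise level at which the sampling ODE commits to $x_i$.

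\paragraph{More related work.}
For random datasets in a high dimensional limit, the collapse of the posterior has been located through the random energy model \cite{biroli,george} and through an information theoretic criterion \cite{hunt}. All-or-nothing transitions for nearly orthogonal priors are proved in \cite{nwz}. The role of local data density is studied in \cite{merger}, and \cite{lopez} studies a different critical scale, at which a mode of the smoothed density disappears. Our main theorem concerns one fixed dataset of any size.

Two results outside diffusion models are close to our methods. Tillich and Z\'emor \cite{tz} use Gaussian isoperimetry to show that nearest neighbor decoding has a threshold whose width is controlled by the minimum distance. The first part of Theorem~\ref{thm:main} is an analogue for posterior weights. Chung, Dadush, Liu and Peikert \cite{cdlp} use the tiling of space by Voronoi cells to compare the Gaussian measure of a lattice Voronoi cell with a Gaussian sum over the lattice, losing a factor $2$ in the scale. We use the tiling idea for arbitrary point sets and combine it with a monotonicity in $\sigma$, so that no factor is lost in passing from nearest neighbors to posterior weights.

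Absorption of ODE trajectories near a training point at sufficiently small noise is proved in \cite{wan,baptista,pierret,biccari}. Our absorption criterion holds at every noise level, which allows us to identify when the commitment occurs.

\section{Background}
Let $\D=\{x_1,\dots,x_N\}\subset\R^d$ consist of $N\ge2$ distinct points, and let $\Z\sim\mathcal N(0,I_d)$. We write $\phi_\sigma$ for the density of $\sigma\Z$, $F$ for the standard normal CDF, and $\tilde F=1-F$.

\paragraph{Optimal solution.}
The noisy training distribution has density $p_\sigma(y)=\frac1N\sum_j\phi_\sigma(y-x_j)$. The posterior weights and the empirical optimal denoiser are
\[
w_i(y,\sigma)=\frac{\phi_\sigma(y-x_i)}{Np_\sigma(y)},\qquad m_\sigma(y)=\sum_{i=1}^Nw_i(y,\sigma)x_i .
\]
As in \cite{dodson}, $W_\sigma(\D)$ is the mean of $\max_iw_i(\cdot,\sigma)$ under $p_\sigma$. Throughout, we fix a level $q\in(\frac12,1)$ and put $\rho=(1-q)/q\in(0,1)$.

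\paragraph{Sampling.}
Given a denoiser $\hat m_\sigma$, the sampler of \cite{karras} solves
\begin{equation}\label{eq:ode}
dy_\sigma/d\sigma=(y_\sigma-\hat m_\sigma(y_\sigma))/\sigma
\end{equation}
in the direction of decreasing $\sigma$.

\paragraph{Gaussian inequalities.}
If $f$ is $L$-Lipschitz and $u\ge0$, then
\begin{equation}\label{eq:conc}
\Pp\big(f(\Z)\ge\E f(\Z)+Lu\big)\le e^{-u^2/2},\qquad \operatorname{Var}f(\Z)\le L^2;
\end{equation}
see \cite[Theorems 5.6 and 3.20]{blm}. A median is within one standard deviation of the mean, so every median of $f(\Z)$ is within $L$ of $\E f(\Z)$. We also use $\tilde F(u)\le\frac12e^{-u^2/2}$ for $u\ge0$.

\section{A First Look at Model Datasets}\label{sec:examples}
We first measure the gap in the known bounds. Let $d_{K\mathrm{NN}}(x_i)$ be the distance from $x_i$ to the $K$th nearest point of $\D$, counting $x_i$ itself, so that $r_i=d_{2\mathrm{NN}}(x_i)$. By \cite[Theorem 4.2]{dodson}, with probability at least $1-\delta$, the weight $w_i(x_i+\sigma\Z,\sigma)$ is
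\[
\text{at most $q$ if }\ \frac1\sigma\le\max_{K>1}\frac{a_{K-1,\delta,q}}{d_{K\mathrm{NN}}(x_i)},
\qquad\text{at least $q$ if }\ \frac1\sigma\ge\frac{b_{\delta,q}}{r_i}.
\]
For fixed $\delta$ and $q$, the constants there satisfy $a_{K,\delta,q}\sim(\sqrt2-1)\sqrt{2\log K}$ and $b_{\delta,q}\sim(\sqrt2+1)\sqrt{2\log N}$.

The bound of \cite[Theorem 1]{verma} gives $\E[1-w_i]\le\frac12\sum_{j\ne i}\exp(-\|x_j-x_i\|^2/8\sigma^2)$. It takes effect at $1/\sigma\approx2\kappa_i$, where $\kappa_i\ge0$ is the unique solution of
\begin{equation}\label{eq:kappa}
\sum_{j\ne i}\exp\big(-\kappa_i^2\|x_j-x_i\|^2/2\big)=1.
\end{equation}
Table~\ref{tab:gap} compares these bounds with the true threshold.

\begin{table}[ht]
\centering\small
\caption{\textbf{Bounds on the critical value of $r_i/\sigma$.} Entries are leading terms as $k\to\infty$, with $L=\sqrt{2\log k}$. The last column is derived in Appendix~\ref{app:opt}.}\label{tab:gap}
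\begin{tabular}{lcccc}
\toprule
Dataset & Lower \cite{dodson} & Upper \cite{dodson} & Upper \cite{verma} & Threshold\\
\midrule
Simplex $\{e_1,\dots,e_k\}$ & $(\sqrt2-1)L$ & $(\sqrt2+1)L$ & $2L$ & $\sqrt2L$\\
Cube $\{0,1\}^k$ & $(\sqrt2-1)L$ & $(\sqrt2+1)\sqrt{2k\log2}$ & $2L$ & $2L$\\
\bottomrule
\end{tabular}
\end{table}

A finer use of the distances cannot close the gap. Put $x_1$ at the origin and $n$ further points on the unit sphere. If these points form a tight cluster, the threshold of $x_1$ is $1/\sigma\sim\sqrt{2\log n}$. If they are orthogonal, it is twice as large (Proposition~\ref{prop:opt}). An exact threshold must therefore depend on the directions of the neighbors.

\section{Geometry of the Transition}

\subsection{The Inverted Dataset and the Posterior Weight}

\begin{definition}[Inverted width]
For $x\in\R^d$, let $r(x)=\min_{x_j\ne x}\|x_j-x\|$ and
\[
\D_x^*=\{0\}\cup\Big\{\frac{x_j-x}{\|x_j-x\|^2}:x_j\ne x\Big\},\qquad
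G_x(z)=\max_{u\in\D_x^*}\langle z,u\rangle .
\]
The \emph{inverted width} at $x$ is $\omega(x)=\E G_x(\Z)$, and its scale free version is $\gamma(x)=2r(x)\omega(x)$. For $x=x_i$ we write $r_i,G_i,\omega_i,\gamma_i$.
\end{definition}

The function $G_x$ is nonnegative and $1/r(x)$-Lipschitz. The usual bounds on Gaussian maxima give $\sqrt{2/\pi}\le\gamma(x)\le2\sqrt{2\log(N+1)}$. They also give $\gamma(x)\le2\sqrt k$ if $x$ and $\D$ lie in a $k$-dimensional affine subspace, so $\gamma(x)^2$ acts as a local dimension.

For a fixed noise vector, the posterior weight crosses the level $q$ exactly once.

\begin{lemma}[Single crossing]\label{lem:cross}
For every $i$ and $z\in\R^d$ there is a number $T_i(z)>2G_i(z)$ such that
\[
w_i(x_i+\sigma z,\sigma)\ge q\quad\iff\quad 1/\sigma\ge T_i(z).
\]
The function $T_i$ is $2/r_i$-Lipschitz.
\end{lemma}

We call $\tau_i=\E T_i(\Z)$ the \emph{threshold} of $x_i$. Let $J$ be the number of distinct values of $\lfloor\log_2r_i\rfloor$, that is, the number of dyadic scales occupied by the nearest neighbor distances. For example, every set of $8$-bit images of dimension $3072$ has $J\le15$. Our main result is the following; it is proved in Appendix~\ref{app:main}.

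\begin{theorem}\label{thm:main}
Let $\D$ be any finite set of at least two points in $\R^d$, and let $\delta,\epsilon\in(0,1)$. Define
\[
\beta_\delta=\sqrt{8\log\frac1\delta},\qquad
A=2\log\frac{4Jq}{\epsilon(1-q)},\qquad
c_q=\sqrt{2\log\frac{2q}{1-q}}+4 .
\]
\begin{enumerate}
\item \textbf{Window.} For every $i$, each of the following holds with probability at least $1-\delta$:
\begin{align*}
w_i(x_i+\sigma\Z,\sigma)&<q\quad\text{for all $\sigma$ with }1/\sigma<\tau_i-\beta_\delta/r_i,\\
w_i(x_i+\sigma\Z,\sigma)&\ge q\quad\text{for all $\sigma$ with }1/\sigma\ge\tau_i+\beta_\delta/r_i.
\end{align*}
\item \textbf{Location for most points.} For all but at most $\epsilon N$ indices $i$,
\begin{equation}\label{eq:location}
0\le\tau_i-2\omega_i\le\frac1{r_i}\min\Big\{\sqrt A+3,\ \frac{A+6\log(1+\gamma_i)}{\gamma_i}\Big\}.
\end{equation}
\item \textbf{Location for every point.} For every $i$, we have $\omega_i\le\kappa_i+1/r_i$ and
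\[
\max\{2\omega_i,\kappa_i\}\le\tau_i\le\omega_i+\kappa_i+\frac{c_q}{r_i}\le\frac32\max\{2\omega_i,\kappa_i\}+\frac{c_q}{r_i}.
\]
\end{enumerate}
\end{theorem}

We call $x_i$ \emph{typical} if it satisfies \eqref{eq:location}. At a typical point, both bounds of part 1 are within a relative error $(\beta_\delta+\sqrt A+3)/\gamma_i$ of $2\omega_i$. In the limit we obtain a zero-one law.

\begin{corollary}\label{cor:01}
Consider a sequence of datasets and typical points with $A=o(\gamma_i^2)$, and let $\sigma=\lambda/(2\omega_i)$ for a fixed $\lambda>0$. Then $w_i(x_i+\sigma\Z,\sigma)$ tends in probability to $1$ if $\lambda<1$, and to $0$ if $\lambda>1$.
\end{corollary}

\begin{remark}
Part 3 improves the leading terms of both bounds of \cite[Theorem 4.2]{dodson} at every point. Indeed, \eqref{eq:kappa} gives
\[
\max_{K>1}\frac{\sqrt{2\log(K-1)}}{d_{K\mathrm{NN}}(x_i)}\le\kappa_i\le\frac{\sqrt{2\log N}}{r_i},
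\]
and part 3 gives $\kappa_i\le\tau_i\le2\kappa_i+(c_q+1)/r_i$. Thus $\sqrt2-1$ becomes $1$ and $\sqrt2+1$ becomes $2$. The level $2\kappa_i$ of \cite{verma} is in turn replaced by $\omega_i+\kappa_i$.
\end{remark}

\begin{remark}
Since $T_i>2G_i$, the difference in \eqref{eq:location} equals $\E|T_i(\Z)-2G_i(\Z)|$. For bounded $A$ and large $\gamma_i$ it is $o(1/r_i)$, which is smaller than the window of part 1. The law of $2G_i(\Z)$ then describes the transition inside the window as well. The same variables give the curve studied in \cite{dodson}: by Lemma~\ref{lem:tile}, $W_\sigma(\D)=\frac1N\sum_i\Pp(2G_i(\Z)\le1/\sigma)$.
\end{remark}

Each part of the theorem is optimal in the following sense (see Appendix~\ref{app:opt}).

\begin{proposition}\label{prop:opt}
Fix $q$.
\begin{enumerate}
\item For every dataset, every $i$ and every $s>0$, we have $\Pp(T_i(\Z)>s)\ge\tilde F(r_is/2)$. Hence the constant $8$ in $\beta_\delta$ cannot be lowered. Moreover, along a sequence of datasets, $T_i(\Z)/\tau_i\to1$ in probability if and only if $r_i\tau_i\to\infty$.
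\item There are datasets on a line, with $A$ arbitrarily large, in which more than $\epsilon N$ points satisfy $r_i(\tau_i-2\omega_i)\ge\sqrt A-O_q(1)$. One may take either $\epsilon=1/3$ or $J\le2$.
\item For each $\alpha\in[0,1]$ there is a sequence of datasets, consisting of $x_1=0$ and $n\to\infty$ unit vectors, with $\omega_1/\kappa_1\to\alpha$ and $\tau_1/\kappa_1\to1+\alpha$. In particular, the constant $3/2$ is attained in the limit when $\alpha=1/2$.
\end{enumerate}
\end{proposition}

\subsection{Characterization of the Danger Zone}
The second quantity in \cite{dodson} is coverage. Fix $c>0$ and assume $d\ge4c$. The Gaussian shell around $x$ is
\[
S_\sigma(x)=\big\{y: d-2\sqrt{cd}\le\|y-x\|^2/\sigma^2\le d+2\sqrt{cd}+2c\big\}.
\]
Let $\Phi_{d,c}(t)=\Pp(\Z\in S_1(0)\cap S_1(te_1))$, and define the coverage at $x$ by
\[
C_\sigma(x)=\Pp\Big(x+\sigma\Z\in\bigcup_{x_j\ne x}S_\sigma(x_j)\Big).
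\]
For $x\notin\D$, this is the coverage of \cite{dodson} conditioned on the test point. For $x\in\D$, it is the leave-one-out version. The inverted width controls this quantity too; the proofs are in Appendix~\ref{app:cov}.

\begin{theorem}\label{thm:coverage}
Write $r,\omega,\gamma$ for $r(x),\omega(x),\gamma(x)$.
\begin{enumerate}
\item If $1/\sigma>2\omega+\big(2\sqrt{2c}+(4\sqrt{cd}+2c)^{1/2}\big)/r$, then $C_\sigma(x)\le2e^{-c}$.
\item Along any sequence of datasets and points with $d\to\infty$ and $\gamma=o(d^{1/4})$, uniformly in $\sigma$,
\[
0\le C_\sigma(x)-\Phi_{d,c}(r/\sigma)\le e^{-c}+o(1),\qquad
\Phi_{d,c}(r/\sigma)=h_c\Big(\frac{r^2}{\sigma^2\sqrt{2d}}\Big)+o(1),
\]
where $h_c(y)=\max\{F(\sqrt{2c}-y)-F(-\sqrt{2c}),0\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\log N=o(\sqrt d)$, part 2 applies uniformly to all datasets and points. For an atomless data distribution, the nearest neighbor lower bound of \cite[Theorem 4.8]{dodson} is then exact up to $e^{-c}+o(1)$. Its accuracy was observed numerically in that paper.
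\end{remark}

Take $c=5$ as in \cite{dodson}, and define the \emph{danger zone of $x_i$} by
\[
\mathcal Z_i=\big\{\sigma>0:\ \Pp(w_i(x_i+\sigma\Z,\sigma)\ge q)\ge\tfrac12,\quad C_\sigma(x_i)\ge\tfrac12\big\}.
\]
Let $\mu_i$ be the smallest median of $T_i(\Z)$. By Lemma~\ref{lem:cross} and \eqref{eq:conc}, $|\mu_i-\tau_i|\le2/r_i$.

\begin{corollary}\label{cor:zone}
Consider a sequence of datasets and training points with $d\to\infty$.
\begin{enumerate}
\item If $\gamma_i/d^{1/4}\to0$, then eventually
\[
[0.48\,r_id^{-1/4},\,1/\mu_i]\subset\mathcal Z_i\subset[0.47\,r_id^{-1/4},\,1/\mu_i].
\]
\item If $\gamma_i/d^{1/4}\to\infty$, then $\mathcal Z_i\subset\big[\frac{1-o(1)}{2\omega_i},\frac{1+o(1)}{2\omega_i}\big]$.
\end{enumerate}
\end{corollary}

For a typical point with $A\ll\gamma_i^2\ll\sqrt d$, the danger zone therefore runs from about $0.475\,r_id^{-1/4}$ to $(1+o(1))/(2\omega_i)$. The ratio of its endpoints has order $d^{1/4}/\gamma_i$ and tends to infinity. When the local dimension $\gamma_i^2$ is much larger than $\sqrt d$, the zone contains at most one noise level to leading order.

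\section{Commitment Along Sampling Trajectories}
So far the input of the denoiser was a noisy training point. The next result transfers the threshold to the deterministic sampler; it is proved in Appendix~\ref{app:ode}.

\begin{theorem}\label{thm:ode}
\leavevmode
\begin{enumerate}
\item Let $0\le\eta\le(q-\frac12)r_i$. Suppose that $\hat m_\sigma(y)$ is continuous in $(y,\sigma)$, and that $\|\hat m_\sigma(y)-m_\sigma(y)\|\le\eta$ whenever $\sigma\le\sigma_0$ and $w_i(y,\sigma)\ge q$. Let $y_\sigma$ solve \eqref{eq:ode} on $(0,\sigma_0]$ with $w_i(y_{\sigma_0},\sigma_0)\ge q$. Then, as $\sigma\downarrow0$, the weight $w_i(y_\sigma,\sigma)$ increases to $1$, and $\limsup\|y_\sigma-x_i\|\le\eta$.
\item Let $\bm Y_\sigma$ solve \eqref{eq:ode} with $\hat m=m$ and $\bm Y_{\sigma_{\max}}\sim p_{\sigma_{\max}}$. Let $\bm Y_0$ be its limit as $\sigma\downarrow0$, which exists almost surely, and let $\bm\Sigma$ be the largest $\sigma\le\sigma_{\max}$ with $\max_jw_j(\bm Y_\sigma,\sigma)\ge q$. Then, for all $i$ and $\sigma\le\sigma_{\max}$,
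\[
\Pp\big(T_i(\Z)\le1/\sigma\big)\le\Pp\big(\bm\Sigma\ge\sigma\mid\bm Y_0=x_i\big)\le\frac1q\,\Pp\big(T_i(\Z)\le1/\sigma\big).
\]
\end{enumerate}
\end{theorem}

Consider the trajectories that output $x_i$. By Theorem~\ref{thm:main}, a fraction at most $\delta/q$ of them has committed at any level with $1/\sigma<\tau_i-\beta_\delta/r_i$. A fraction at least $1-\delta$ has committed once $1/\sigma\ge\tau_i+\beta_\delta/r_i$. For a typical point, the sampler thus commits at $\sigma\approx1/(2\omega_i)$.

\begin{remark}
The condition $q>1/2$ is necessary: for two training points, a trajectory on their bisector keeps both weights equal to $1/2$. Part 1 also applies to trained denoisers that are accurate on the region $\{w_i\ge q\}$. With $q=3/4$ and $\eta<r_i/4$, the trajectory eventually satisfies the memorization criterion $d_{1\mathrm{NN}}<d_{2\mathrm{NN}}/3$ used in \cite{dodson}.
\end{remark}

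\section{Discussion}
The inverted width locates both the concentration of the posterior and the commitment of the sampler, and it decides whether the danger zone is wide. It can be estimated from the data by averaging maxima of random projections, without training a model or scanning a noise schedule.

We have run no experiments. The explicit error terms in Theorem~\ref{thm:main} are not negligible for a few thousand images, and at that size it is better to sample $T_i(\Z)$ directly, by bisection. Our results concern the empirical optimal denoiser and denoisers close to it. They do not say when training produces such a denoiser.

\appendix

\section{Posterior Concentration}\label{app:main}
We work with $s=1/\sigma$, and drop the index $i$ when it is fixed. For $j\ne i$, put
\[
v_j=x_j-x_i,\qquad f_j(s,z)=s\langle z,v_j\rangle-\frac{s^2}2\|v_j\|^2,\qquad R_i(s,z)=\sum_{j\ne i}e^{f_j(s,z)}.
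\]
At the point $y=x_i+\sigma z$ we have $e^{f_j}=\phi_\sigma(y-x_j)/\phi_\sigma(y-x_i)$. Hence $w_i=1/(1+R_i)$, and $w_i\ge q$ is equivalent to $R_i\le\rho$.

\subsection{Proof of Lemma~\ref{lem:cross}}
We begin with two deterministic estimates.

\begin{lemma}\label{lem:decay}
Fix $z$ and write $G=G_i(z)$. Then
\begin{align}
R(s,z)&\ge\exp\big(r^2s(2G-s)/2\big)&&\text{if }0\le s\le2G,\label{eq:below}\\
R(s',z)&\le R(s,z)\exp\big(-r^2s'(s'-s)/2\big)&&\text{if }2G\le s\le s'.\label{eq:decay}
\end{align}
\end{lemma}
\begin{proof}
For $s=0$, \eqref{eq:below} says $N-1\ge1$. If $0<s\le2G$, some $j$ has $\langle z,v_j\rangle=G\|v_j\|^2$. For this $j$ we have $f_j=\|v_j\|^2s(2G-s)/2$, which gives \eqref{eq:below}.

If $s\ge2G$, then $\langle z,v_j\rangle\le s\|v_j\|^2/2$ for all $j$. Therefore
\[
f_j(s',z)-f_j(s,z)=(s'-s)\Big(\langle z,v_j\rangle-\frac{s+s'}2\|v_j\|^2\Big)\le-\frac{r^2s'(s'-s)}2,
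\]
which gives \eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
By Lemma~\ref{lem:decay}, the continuous function $R(\cdot,z)$ is at least $1$ on $[0,2G]$ and decreases strictly to $0$ on $[2G,\infty)$. Since $\rho<1$, it equals $\rho$ at a unique point $T(z)>2G$, and $R(s,z)\le\rho$ exactly when $s\ge T(z)$.

Given $z$ and $z'$, let $s=T(z)$ and $s'=s+2\|z'-z\|/r$. Since $\|v_j\|\ge r$,
\[
\frac{f_j(s',z')}{s'}\le\frac{f_j(s,z)}s+\|z'-z\|\,\|v_j\|\Big(1-\frac{\|v_j\|}r\Big)\le\frac{f_j(s,z)}s<0 .
\]
As $s'\ge s$, it follows that $f_j(s',z')\le f_j(s,z)$ for all $j$. Thus $R(s',z')\le\rho$, so $T(z')\le s'$. Exchanging $z$ and $z'$ proves the Lipschitz bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $V_i$ be the closed Voronoi cell of $x_i$. For one index $i$, the odds $R_i$ can be very large inside $V_i$. The next lemma shows that this cannot happen on average over $i$.

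\begin{lemma}\label{lem:tile}
For every $s=1/\sigma>0$,
\[
\frac1N\sum_i\Pp(2G_i(\Z)\le s)=W_\sigma(\D),\qquad
\frac1N\sum_i\E\big[R_i(s,\Z)\mathbf 1_{\{2G_i(\Z)\le s\}}\big]=1-W_\sigma(\D).
\]
\end{lemma}
\begin{proof}
The point $x_i+\sigma z$ lies in $V_i$ if and only if $\langle z,v_j\rangle\le s\|v_j\|^2/2$ for all $j\neq i$, that is, if and only if $2G_i(z)\le s$. The cells partition $\R^d$ up to a null set. The first average is therefore
\[
\frac1N\sum_i\int_{V_i}\phi_\sigma(y-x_i)\,dy=\frac1N\int\max_i\phi_\sigma(y-x_i)\,dy=W_\sigma(\D).
\]
The second average is $\frac1N\sum_i\int_{V_i}\sum_{j\ne i}\phi_\sigma(y-x_j)\,dy$. The two add up to $\int p_\sigma=1$.
\end{proof}

If $T_i$ is much larger than $2G_i$, then \eqref{eq:decay} forces $R_i$ to be very large just above $2G_i$. Integrating Lemma~\ref{lem:tile} over $s$ turns this observation into an exponential moment bound.

\begin{lemma}\label{lem:moment}
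Let $\bm\theta_i=r_iT_i(\Z)$ and $\bm g_i=r_iG_i(\Z)$. Then
\[
\frac1N\sum_{i=1}^N\E\,\frac{\exp\big(\bm\theta_i(\bm\theta_i-2\bm g_i)/2\big)}{(1+\bm\theta_i)^3}\le\frac{2J}\rho .
\]
\end{lemma}
\begin{proof}
Let $\ell_i=2^{\lfloor\log_2r_i\rfloor}$, so that $r_i/2<\ell_i\le r_i$ and the $\ell_i$ take $J$ values. For each value $\ell$, the function $\psi_\ell(s)=\ell/(1+\ell s)^2$ is a probability density on $(0,\infty)$. By Tonelli's theorem and Lemma~\ref{lem:tile},
\begin{equation}\label{eq:budget}
\sum_i\E\int_{2G_i(\Z)}^\infty R_i(s,\Z)\psi_{\ell_i}(s)\,ds
=\sum_\ell\int_0^\infty\psi_\ell(s)\sum_{i:\ell_i=\ell}\E\big[R_i(s,\Z)\mathbf 1_{\{2G_i(\Z)\le s\}}\big]ds\le JN.
\end{equation}
Fix $i$ and $\Z$. For $2G\le s\le T$, \eqref{eq:decay} with $s'=T$ gives $R(s,\Z)\ge\rho\,e^{r^2T(T-s)/2}$. On the same interval, $\psi_{\ell_i}(s)\ge r/(2(1+\bm\theta)^2)$. Hence
\[
\int_{2G}^TR(s,\Z)\psi_{\ell_i}(s)\,ds
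\ge\frac{\rho r}{2(1+\bm\theta)^2}\cdot\frac{2}{r^2T}\big(e^{\bm\theta(\bm\theta-2\bm g)/2}-1\big)
\ge\rho\,\frac{e^{\bm\theta(\bm\theta-2\bm g)/2}-1}{(1+\bm\theta)^3}.
\]
By \eqref{eq:budget}, the average in the lemma is at most $J/\rho+1\le2J/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Apply \eqref{eq:conc} to $T_i$ and $-T_i$ with $L=2/r_i$ and $u=\beta_\delta/2$, and use Lemma~\ref{lem:cross}.

\medskip\noindent\emph{Part 2.} Since $T_i>2G_i$, we have $\tau_i>2\omega_i$ for every $i$. By Markov's inequality, for all but at most $\epsilon N$ indices, the $i$th expectation in Lemma~\ref{lem:moment} is at most $2J/(\rho\epsilon)$. Fix such an index, and put $y=\E\bm\theta=r\tau$. Jensen's inequality, applied to the exponential and then to the logarithm, gives
\[
\tfrac12\E[\bm\theta(\bm\theta-2\bm g)]\le\log\frac{2J}{\rho\epsilon}+3\log(1+y).
\]
We have $\E\bm g=\gamma/2$, and $\operatorname{Var}\bm g\le1$ by \eqref{eq:conc}. Therefore
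\[
\E[\bm\theta(\bm\theta-2\bm g)]=\E(\bm\theta-\bm g)^2-\E\bm g^2\ge\Big(y-\frac\gamma2\Big)^2-\frac{\gamma^2}4-1=y(y-\gamma)-1.
\]
Let $\Delta=y-\gamma=r(\tau-2\omega)$. Since $1\le2\log2$, the last two displays yield
\[
\Delta\le B(y),\qquad\text{where }B(y)=\frac{A+6\log(1+y)}y .
\]
The function $B$ is decreasing and $y\ge\max\{\gamma,\Delta\}$. Thus $\Delta\le B(\gamma)$, which is the second bound in \eqref{eq:location}, and also $\Delta\le B(\Delta)$. For $\Delta_0=\sqrt A+3$ we have
\[
A+6\log(1+\Delta_0)\le A+6\log4+\tfrac32\sqrt A<A+9+6\sqrt A=\Delta_0^2,
\]
so $B(\Delta_0)<\Delta_0$. Since $B$ is decreasing, this forces $\Delta<\Delta_0$.

\medskip\noindent\emph{Part 3.} By \eqref{eq:kappa}, the numbers $\pi_j=e^{-\kappa^2\|v_j\|^2/2}$ sum to $1$. For $u\ge0$ we therefore have
\begin{equation}\label{eq:tails}
\sum_{j\ne i}\tilde F\big((\kappa+u/r)\|v_j\|\big)\le\frac12\sum_{j\ne i}\pi_je^{-u^2/2}=\frac12e^{-u^2/2}.
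\end{equation}
By a union bound, the left side is at least $\Pp(G(\Z)>\kappa+u/r)$. Integrating in $u$ gives $\omega\le\kappa+1/r$.

For the lower bound on $\tau$, put $\bar v=\sum_j\pi_jv_j$ and $Q=\sum_j\pi_j\|v_j\|^2$. Jensen's inequality and $(\kappa^2-s^2)/2\ge s(\kappa-s)$ give
\[
\log R(s,z)=\log\sum_j\pi_je^{s\langle z,v_j\rangle+(\kappa^2-s^2)\|v_j\|^2/2}\ge s\big(\langle z,\bar v\rangle+(\kappa-s)Q\big).
\]
At $s=T(z)$ the left side is negative, so $T(z)>\kappa+\langle z,\bar v\rangle/Q$. Taking expectations gives $\tau\ge\kappa$. The bound $\tau\ge2\omega$ was noted in part 2.

For the upper bound, let
\[
h=\omega+\sqrt{2\log4}/r,\qquad u=\sqrt{2\log(2/\rho)},\qquad s=h+\kappa+u/r.
\]
Then $\Pp(G(\Z)>h)\le1/4$ by \eqref{eq:conc}. The factor $e^{f_j(s,\cdot)}$ is the density of $\Z+sv_j$ relative to $\Z$. Hence, by \eqref{eq:tails},
\[
\E\big[R(s,\Z)\mathbf 1_{\{G(\Z)\le h\}}\big]\le\sum_j\Pp\big(\langle\Z+sv_j,v_j\rangle\le h\|v_j\|^2\big)=\sum_j\tilde F\big((s-h)\|v_j\|\big)\le\frac\rho4 .
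\]
Markov's inequality now gives $\Pp(T(\Z)>s)=\Pp(R(s,\Z)>\rho)\le1/2$. Thus $T(\Z)$ has a median that is at most $s$, and $\tau\le s+2/r$. Since $\sqrt{2\log4}<2$, this gives $\tau\le\omega+\kappa+c_q/r$. The last inequality of part 3 is immediate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:01}]
Since $A\ge2\log4$, the hypothesis implies $\gamma\to\infty$. By \eqref{eq:conc} and \eqref{eq:location}, both $2\bm g/\gamma$ and $\bm\theta/\gamma$ tend to $1$ in probability, while $rs=\gamma/\lambda$. If $\lambda>1$, then with probability tending to $1$, \eqref{eq:below} applies and gives $\log R\ge rs(2\bm g-rs)/2\to\infty$. If $\lambda<1$, then with probability tending to $1$, \eqref{eq:decay} applies between $T$ and $s$ and gives $\log R\le-rs(rs-\bm\theta)/2\to-\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}\label{app:opt}
\begin{proof}
\emph{Part 1.} Let $v$ be the vector from $x_i$ to a nearest neighbor. Then $T(\Z)>2\langle\Z,v\rangle/r^2$, which gives the tail bound. With $s=\tau+\beta/r$, it gives $\Pp(T(\Z)>\tau+\beta/r)\ge\exp(-(1+o(1))\beta^2/8)$ as $\beta\to\infty$. With $s=2\tau$, it shows that $T(\Z)/\tau\to1$ requires $r\tau\to\infty$. The converse follows from $\operatorname{Var}T(\Z)\le4/r^2$.

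\medskip\noindent\emph{Part 2.} For integers $K\ge2$ and $1\le m\le K$, take
\[
\D=\{1/K,2/K,\dots,1\}\cup\{K,K^2,\dots,K^m\}\subset\R,\qquad\epsilon=m/(3K).
\]
Then $\epsilon N<m$ and $J\le m+1$, so $A\le2\log(24K/\rho)$. Consider the point $K^k$, where $1\le k\le m$. It has $r=(1-1/K)K^k$ and $\gamma\le2$. At least $K$ other points lie within distance $K^k$ of it, so $\kappa\ge\sqrt{2\log K}/K^k$. Since $\tau\ge\kappa$, each of these $m$ points satisfies
\[
r(\tau-2\omega)\ge(1-1/K)\sqrt{2\log K}-2\ge\sqrt A-O_q(1).
\]
Let $K\to\infty$ with $m=K$ or $m=1$. Then $A\to\infty$, by this display and \eqref{eq:location}.

\medskip\noindent\emph{Part 3.} Let the $n=MK$ unit vectors be $e_1,\dots,e_M$, each repeated $K$ times, with $\log M/\log n\to\alpha^2$. The proofs of Lemma~\ref{lem:cross} and of Theorem~\ref{thm:main}(3) allow such repetitions. Here $r=1$ and $\kappa=\sqrt{2\log n}$. Let $\bm H=\max_{j\le M}\Z_j$. The standard asymptotics of Gaussian maxima show that $\E\bm H/\kappa$ and $\omega/\kappa$ both tend to $\alpha$.

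At $s=T=T(\Z)$ we have $Ke^{T\bm H-T^2/2}\le\rho<1$, so $T\ge\bm H+\sqrt{\bm H^2+2\log K}$. Jensen's inequality gives
\[
\tau\ge\E\bm H+\sqrt{(\E\bm H)^2+2\log K}=(\alpha+1+o(1))\kappa .
\]
Theorem~\ref{thm:main}(3) gives the matching upper bound.

Finally, move the repeated points slightly on the unit sphere to make them distinct, adding a dimension if needed. The value $T(z)$ depends continuously on the points, because $R(\cdot,z)-\rho$ changes sign strictly at $T(z)$. Also $2G(z)<T(z)\le\sqrt{2\log(n/\rho)}+2\|z\|$ for all such configurations. By dominated convergence, $\tau$ and $\omega$ change by arbitrarily little.
\end{proof}

For Table~\ref{tab:gap}, note that $J=1$ for both datasets. By symmetry, Theorem~\ref{thm:main}(2) with $\epsilon=1/2$ applies to all their points, so $r_i\tau_i=\gamma_i+O_q(1)$. For the simplex, $r_i=\sqrt2$ and $G_i(z)=\frac12(\max_jz_j-z_i)$, so $\gamma_i\sim\sqrt2L$. At the vertex $0$ of the cube, $r=1$ and the nonzero inverted points are averages of coordinate vectors. Hence $G(z)=\max\{0,z_1,\dots,z_k\}$ and $\gamma\sim2L$.

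\section{Coverage and the Danger Zone}\label{app:cov}

\subsection{Proof of Theorem~\ref{thm:coverage}}
\begin{proof}
Put $v_j=x_j-x$ for $x_j\ne x$, and let $s=1/\sigma$, $t=rs$ and $\bm g=rG_x(\Z)$. If $t\ge2\bm g$, then for all these $j$,
\begin{equation}\label{eq:dist}
\|\Z-sv_j\|^2\ge\|\Z\|^2+s\big(s-2G_x(\Z)\big)\|v_j\|^2\ge\|\Z\|^2+t(t-2\bm g).
\end{equation}

\noindent\emph{Part 1.} The Laurent--Massart bound states that $\Pp(\|\Z\|^2\le d-2\sqrt{cd})\le e^{-c}$; see \cite[Appendix B]{dodson}. By this bound and \eqref{eq:conc}, with probability at least $1-2e^{-c}$ we have both $\|\Z\|^2\ge d-2\sqrt{cd}$ and $\bm g\le r\omega+\sqrt{2c}$. The hypothesis then gives $t\ge t-2\bm g>(4\sqrt{cd}+2c)^{1/2}$. By \eqref{eq:dist}, the point $x+\sigma\Z$ lies outside every shell in the union.

\medskip\noindent\emph{Part 2.} Let $y=t^2/\sqrt{2d}$. The function $h_c$ is continuous on $[0,\infty]$. By passing to subsequences, it suffices to treat sequences of noise levels with $y\to y_\infty\in[0,\infty]$. Define
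\[
\bm\Xi=\frac{\|\Z\|^2-d}{\sqrt{2d}},\qquad\bm\Xi_j=\frac{\|\Z-sv_j\|^2-d}{\sqrt{2d}},\qquad I_d=\Big[-\sqrt{2c},\ \sqrt{2c}+\frac{2c}{\sqrt{2d}}\Big].
\]
Then $x+\sigma\Z\in S_\sigma(x_j)$ if and only if $\bm\Xi_j\in I_d$, and $\bm\Xi$ converges in law to $\mathcal N(0,1)$.

For a nearest neighbor $x_{j_*}$, we have $\bm\Xi_{j_*}-\bm\Xi=y-2\sqrt y\,(2d)^{-1/4}\bm\xi$ with $\bm\xi$ standard normal. This difference tends to $y_\infty$ in probability. By rotation invariance,
\[
C_\sigma(x)\ge\Pp(\bm\Xi\in I_d,\ \bm\Xi_{j_*}\in I_d)=\Phi_{d,c}(t)\longrightarrow h_c(y_\infty).
\]

If $y_\infty>0$, then $\bm g/t\to0$ in probability, because $\bm g\ge0$ and $\E\bm g=\gamma/2=o(d^{1/4})$. By \eqref{eq:dist}, $\min_j\bm\Xi_j\ge\bm\Xi+y(1-2\bm g/t)$ with probability tending to $1$. Hence
\[
\limsup C_\sigma(x)\le F(\sqrt{2c}-y_\infty)\le h_c(y_\infty)+\tilde F(\sqrt{2c}).
\]
If $y_\infty=0$, then $C_\sigma(x)\le1=h_c(0)+2\tilde F(\sqrt{2c})$. In both cases the claim follows from $2\tilde F(\sqrt{2c})\le e^{-c}$.
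\end{proof}

\subsection{Proof of Corollary~\ref{cor:zone}}
\begin{proof}
By Lemma~\ref{lem:cross}, the condition on the weight in the definition of $\mathcal Z_i$ is equivalent to $\sigma\le1/\mu_i$.

For part 1, let $y=r_i^2/(\sigma^2\sqrt{2d})$. If $\sigma\ge0.48\,r_id^{-1/4}$, then $y<3.1$ and $h_5(y)>0.52$. If $\sigma\le0.47\,r_id^{-1/4}$, then $y>3.2$ and $h_5(y)+e^{-5}<0.495$. Now apply Theorem~\ref{thm:coverage}(2).

For part 2, let $\sigma\in\mathcal Z_i$. Then $r_i/\sigma\ge r_i\mu_i\ge r_i\tau_i-2\ge\gamma_i-2$. Since $2e^{-5}<1/2$, Theorem~\ref{thm:coverage}(1) gives $r_i/\sigma\le\gamma_i+O(d^{1/4})$. Dividing by $\gamma_i$ proves the claim.
\end{proof}

\section{Sampling Trajectories}\label{app:ode}
\begin{proof}[Proof of Theorem~\ref{thm:ode}]
\emph{Part 1.} We use the notation of Appendix~\ref{app:main}. For $s\ge s_0=1/\sigma_0$, let $z(s)=s(y_{1/s}-x_i)$. Equation \eqref{eq:ode} becomes
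\[
z'(s)=\hat m_\sigma(y_\sigma)-x_i .
\]
Let $\Lambda(s)=\log R(s,z(s))$, which is continuously differentiable. Along the trajectory, define
\[
\pi_j=e^{f_j-\Lambda},\qquad\bar v=\sum_{j\ne i}\pi_jv_j,\qquad Q=\sum_{j\ne i}\pi_j\|v_j\|^2 .
\]
The $\pi_j$ sum to $1$, so $Q\ge\max\{\|\bar v\|^2,r^2\}$. Also $w_j=(1-w_i)\pi_j$, so $m_\sigma(y_\sigma)-x_i=(1-w_i)\bar v$. Differentiating gives
\[
\frac d{ds}f_j(s,z(s))=\frac{f_j}s+s\Big(\langle z',v_j\rangle-\frac12\|v_j\|^2\Big).
\]
Average this identity with the weights $\pi_j$ and use $f_j\le\Lambda$. Whenever $w_i\ge q$, that is, whenever $\Lambda\le\log\rho$, we obtain
\begin{align*}
\Lambda'&\le\frac\Lambda s+s\Big((1-w_i)\|\bar v\|^2+\eta\|\bar v\|-\frac Q2\Big)\\
&\le\frac\Lambda s-s\sqrt Q\Big(\big(q-\tfrac12\big)\sqrt Q-\eta\Big)\le\frac\Lambda s<0 .
\end{align*}
In particular $\Lambda'<0$ whenever $\Lambda=\log\rho$. Since $\Lambda(s_0)\le\log\rho$, the function $\Lambda$ never exceeds $\log\rho$, and the inequality holds for all $s\ge s_0$. It follows that $\Lambda$ decreases and $\Lambda/s$ does not increase. Thus $R\le\rho^{s/s_0}$, and $w_i$ increases to $1$.

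We now have $\|z'(s)\|\le\operatorname{diam}(\D)\,\rho^{s/s_0}+\eta$. Integrating gives $\|z(s)\|\le\eta s+O(1)$, so $\limsup\|y_\sigma-x_i\|\le\eta$.

\medskip\noindent\emph{Part 2.} The velocity in \eqref{eq:ode} equals $-\sigma\nabla\log p_\sigma$. It is smooth, and globally Lipschitz in space on compact ranges of $\sigma>0$, because $\sigma^2\nabla m_\sigma$ is the covariance of a distribution on $\D$. The identity $\partial_\sigma p_\sigma=\sigma\nabla\cdot\nabla p_\sigma$ is the continuity equation for this velocity. Hence $\bm Y_\sigma\sim p_\sigma$ for all $\sigma\le\sigma_{\max}$.

Let $\mathcal E_i(\sigma)=\{w_i(\bm Y_\sigma,\sigma)\ge q\}$. Since $p_\sigma(y)=\phi_\sigma(y-x_i)/(Nw_i(y,\sigma))$, Lemma~\ref{lem:cross} gives
\begin{equation}\label{eq:law}
N\,\Pp(\mathcal E_i(\sigma))=\E\Big[\frac{\mathbf 1_{\{T_i(\Z)\le1/\sigma\}}}{w_i(x_i+\sigma\Z,\sigma)}\Big]
\in\Big[\Pp(T_i(\Z)\le1/\sigma),\ \frac1q\Pp(T_i(\Z)\le1/\sigma)\Big].
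\end{equation}
By part 1 with $\eta=0$, the events $\mathcal E_i(\sigma)$ increase as $\sigma\downarrow0$, and $\bm Y_\sigma\to x_i$ on their union. By \eqref{eq:law}, this union has probability at least $1/N$. The $N$ unions are disjoint, so each has probability exactly $1/N$. Thus $\bm Y_0$ and $\bm\Sigma$ exist almost surely, and $\Pp(\bm Y_0=x_i)=1/N$.

Part 1 also shows that $\{\bm\Sigma\ge\sigma,\ \bm Y_0=x_i\}=\mathcal E_i(\sigma)$. The conditional probability in the theorem is therefore the left side of \eqref{eq:law}.
\end{proof}

\end{document}
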